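\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Pn}{\mathcal P_n}

\begin{document}

\title{Minimax designs for estimating the slope and higher derivatives of a polynomial regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study designs which minimize the largest variance of the estimated $k$th derivative of a polynomial regression of degree $n$ over the design interval. For all $1\le k\le n$ the minimax design is shown to be unique and to coincide with the optimal design for the two end points. For the slope we find it explicitly for every degree. For all $k$ the minimax variance is given in closed form up to a relative error $O(k^2/n^4)$. In the model with no intercept on $[0,a]$, a mixture of two locally optimal designs in the ratio $\pi^2:4$ is asymptotically minimax.
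\end{abstract}

AMS subject classification: 62K05, 41A17

Keywords and phrases: polynomial regression, slope estimation, minimax designs, Markov's inequality

\section{Introduction}\label{sec1}

Consider uncorrelated observations with common variance $\sigma^2$ from the model
\begin{equation}\label{model}
Y_i=\theta^\top f(x_i)+\varepsilon_i,\qquad f(x)=(1,x,\dots,x^n)^\top,\qquad i=1,\dots,N,
\end{equation}
where the errors are centered and the experimenter chooses $x_1,\dots,x_N\in[-1,1]$. The object of interest is the derivative $\theta^\top f^{(k)}(z)$ of order $1\le k\le n$, and in particular the slope ($k=1$).

For a fixed point $z$, optimal designs for the slope go back to \cite{MS}. \cite{DMS} treated the model with no intercept on $[0,a]$ and found all $z$ for which the optimal design is supported at Chebyshev points. Such designs depend on $z$, and they can be very inefficient at other points (see Example \ref{ex}). If the derivative is needed on the whole interval, it is natural to minimize the largest variance. For the response itself ($k=0$) this is the $G$-optimal design problem, which was solved for every degree by \cite{Guest}. For the slope, the criterion has been studied for response surfaces of low order in several factors [see \cite{MH} for orders two and three], and \cite{DMP} discuss a standardized variant. To our knowledge no solution for arbitrary degree has been available, even for one factor and $k=1$.

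In this paper we treat all $n$ and $k$. Section \ref{sec2} characterizes the optimal design for the two points $z=\pm1$. In Section \ref{sec3} we prove that this design is always the minimax design, and we determine it explicitly for the slope. The result is also a sharp sum of squares analogue of V.\,A.~Markov's inequality for derivatives of polynomials [see \cite{Shadrin} for the classical inequality]. Section \ref{sec4} gives an asymptotic solution for the model with no intercept.

The work closest to our explicit construction is that of \cite{BLO}, who solved the prediction problem at a purely imaginary point by a Pell identity for combinations of Chebyshev polynomials. The polynomials in Theorem \ref{slope} are a deformation of theirs, and their family is used in the proof of Theorem \ref{value}.

\section{Optimal designs for the two end points}\label{sec2}

A design $\xi$ is a probability measure on $[-1,1]$ with finite support. Let $\Pn$ denote the real polynomials of degree at most $n$. Up to the factor $\sigma^2/N$, the variance of the best linear unbiased estimate of $\theta^\top f^{(k)}(z)$ is
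\begin{equation}\label{var}
d(z,\xi)=\sup\Big\{g^{(k)}(z)^2:\ g\in\Pn,\ \int g^2d\xi\le1\Big\}.
\end{equation}
If $P_0,\dots,P_n$ is a basis of $\Pn$ which is orthonormal for $\xi$, then $d(z,\xi)=\sum_jP_j^{(k)}(z)^2$. We put
$$
\Phi(\xi)=\sup_{|z|\le1}d(z,\xi),\qquad \Psi(\xi)=\tfrac12\{d(1,\xi)+d(-1,\xi)\},
$$
and call a design {\it minimax} if it minimizes $\Phi$. Clearly $\Phi\ge\Psi$.

For nodes $1=x_0>\dots>x_n=-1$ with Lagrange basis polynomials $L_0,\dots,L_n$ define
$$
a_i=|L_i^{(k)}(1)|,\quad b_i=|L_i^{(k)}(-1)|,\quad
\rho_i=\sqrt{\frac{a_i^2+b_i^2}2},\quad e_i=\frac{(a_i+b_i,\ a_i-b_i)}{2\rho_i}.
$$
By Rolle's theorem $a_i,b_i>0$, and the $e_i$ are unit vectors. The functionals
$D_\pm g=\frac12\{g^{(k)}(1)\pm(-1)^{n-k}g^{(k)}(-1)\}$ satisfy $D_\pm L_i=(-1)^i(a_i\pm b_i)/2$. Hence
\begin{equation}\label{rep}
D_+p+D_-q=\sum_{i=0}^n(-1)^i\rho_i\,\big\langle e_i,(p(x_i),q(x_i))\big\rangle,\qquad p,q\in\Pn .
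\end{equation}
Finally, let
\begin{equation}\label{dual}
h=\max\{D_+p+D_-q:\ p,q\in\Pn,\ p^2+q^2\le1\text{ on }[-1,1]\}.
\end{equation}
The next result is an application of Elfving's theorem for quadratic loss [see \cite{Studden}]. We include its short proof.

\begin{theorem}\label{elf}
The criterion $\Psi$ has a unique minimizer $\xi^*$, and $\Psi(\xi^*)=h^2$. This design is symmetric. Its support $1=x_0>\dots>x_n=-1$ is the unique minimizer of $\sum_i\rho_i$, the minimum equals $h$, and the weights are $\omega_i=\rho_i/h$. The maximizer $(p,q)$ in \eqref{dual} is unique and satisfies
\begin{equation}\label{pell}
(p(x_i),q(x_i))=(-1)^ie_i\quad(i=0,\dots,n),\qquad p^2+q^2+(1-x^2)R^2=1,
\end{equation}
where $R$ is a positive multiple of $\prod_{i=1}^{n-1}(x-x_i)$. Conversely, if \eqref{pell} holds for some nodes and some $p,q\in\Pn$, then these nodes form the support of $\xi^*$.
\end{theorem}

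\begin{proof}
By the parallelogram law, $\Psi(\xi)$ is the sum of the squared norms of $D_+$ and $D_-$ on $\Pn\subset L^2(\xi)$. For a maximizer $(p,q)$ and any $\xi$, the Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{cs}
h^2\le\Psi(\xi)\int(p^2+q^2)\,d\xi\le\Psi(\xi).
\end{equation}
By the theorems of Hahn--Banach and Carath\'eodory, the functional in \eqref{dual} is represented by a finitely supported $\mathbb R^2$-valued measure of total variation $h$. Since it attains its norm at $(p,q)$, this measure is $h\,(p,q)\,d\xi$ for some design $\xi$, and then $\Psi(\xi)=h^2$.

Every minimizer has at least $n+1$ support points. Otherwise some $g$ of degree $n$ with $n$ simple zeros in $[-1,1]$ would vanish on the support, although $g^{(k)}(1)\neq0$. By \eqref{cs} the support consists of zeros of $1-p^2-q^2$. This polynomial is nonconstant, has degree at most $2n$ and is nonnegative on $[-1,1]$. Counting zeros shows that it equals $(1-x^2)R^2$ and that all minimizers have the same $n+1$ support points.

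On any $n+1$ nodes we have $\Psi=\sum_i\rho_i^2/\omega_i\ge(\sum_i\rho_i)^2$, with equality only for weights proportional to $\rho_i$. This gives the description of $\xi^*$ and its uniqueness, and hence its symmetry. Now \eqref{rep} forces the first part of \eqref{pell}. Conversely, \eqref{pell} and \eqref{rep} imply $\sum_i\rho_i\le h$.
\end{proof}

Let $T_j$ and $U_{j-1}=T_j'/j$ be the Chebyshev polynomials and put $\tau_m=T_n^{(m)}(1)$. Taking $(p,q)=(T_n,0)$ in \eqref{dual}, and the extremal points of $T_n$ as nodes, we obtain
\begin{equation}\label{crude}
\tau_k\le h\le\sqrt2\,\tau_k .
\end{equation}
We will often use the relations [see \cite{Szego}]
\begin{equation}\label{ode}
\begin{gathered}
(1-x^2)T_j^{(m+2)}=(2m+1)xT_j^{(m+1)}-(j^2-m^2)T_j^{(m)},\\
T_j^{(m+1)}(1)=\frac{j^2-m^2}{2m+1}\,T_j^{(m)}(1).
\end{gathered}
\end{equation}

\section{Minimax designs for the slope and higher derivatives}\label{sec3}

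Our main result states that the end points are always the least favourable points.

\begin{theorem}\label{main}
For all $1\le k\le n$, the design $\xi^*$ of Theorem \ref{elf} is the unique minimax design for estimating the $k$th derivative in model \eqref{model}, and $\Phi(\xi^*)=h^2$.
\end{theorem}

Let $\|\cdot\|$ be the maximum norm on $[-1,1]$. The theorem says that $\|g^{(k)}\|^2\le h^2\int g^2d\xi^*$ for $g\in\Pn$. Consequently, for any number of polynomials $g_r\in\Pn$,
$$
\sum_r\|g_r^{(k)}\|^2\le h^2\,\Big\|\sum_rg_r^2\Big\|,
$$
and equality holds for the pair $(p\pm q)/\sqrt2$. For a single polynomial the sharp constant is Markov's $\tau_k^2$.

For the slope, the design is determined by one scalar equation. For $0\le\varphi\le\pi/(4n-4)$ put $\lambda=\cos\varphi$, $\mu=\sin\varphi$, $\kappa=\sqrt{1+\lambda^2}$ and
$$
Q(x)=T_{n-1}(\lambda x)+\kappa x\,U_{n-2}(\lambda x).
$$

\begin{theorem}\label{slope}
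Let $k=1$ and $n\ge2$. The equation
\begin{equation}\label{phi}
\kappa\cos(n-1)\varphi-\mu\sin(n-1)\varphi=\mu\,\{Q(1)+2Q'(1)\}
\end{equation}
has exactly one root $\varphi\in(0,\pi/(4n-4))$. For this root, $\xi^*$ is supported at $\pm1$ and at the zeros $x_1,\dots,x_{n-1}$ of $Q$. Its weights are $\rho_i/h$, where $h=\sum_i\rho_i$ and
$$
\rho_0=\rho_n=\Big\{\frac18+\frac12\Big(\frac12+\frac{Q'(1)}{Q(1)}\Big)^2\Big\}^{1/2},\qquad
\rho_i=\frac{2Q(1)\,(1-\lambda^2x_i^2)}{(1-x_i^2)^2\,\big\{(n-1)\lambda+\frac{\kappa}{1+x_i^2}\big\}}
$$
for $i=1,\dots,n-1$.
\end{theorem}

The proofs require three lemmas. For a polynomial $g$ we write $[g]_m=g^{(m)}(1)/m!$, with $[g]_m=0$ for $m<0$. If $g(t)=0$, we write $g_t(x)=g(x)/(x-t)$.

\begin{lemma}\label{taylor}
Let $W$ have a positive leading coefficient and only simple zeros, all in $[-1,1]$, and let $1\le m<\deg W$. For a zero $t$ put $s(t)=[W_t]_{m-1}/[W_t]_m\ge0$. Then
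$$
\frac1{[W_t]_m}=\frac{1-t+s(t)}{[W]_m}\le\frac{1-t}{[W]_m}+\frac1{[W]_{m+1}},
$$
and $0\le s(t)-s(t')\le t-t'$ for any two zeros $t'<t$.
\end{lemma}

\begin{proof}
The sequences $f_j=[W_t]_j$ and $g_j=[W_t/(x-t')]_j$ are nonnegative, and they are log-concave by Newton's inequalities. We have $[W]_j=(1-t)f_j+f_{j-1}$, and thus
$$f_m[W]_m-f_{m-1}[W]_{m+1}=(1-t)(f_m^2-f_{m-1}f_{m+1})\ge0.$$
This proves the first assertion. The second follows from
$$
s(t)-s(t')=(t-t')\,\frac{g_{m-1}^2-g_mg_{m-2}}{\{(1-t')g_m+g_{m-1}\}\{(1-t)g_m+g_{m-1}\}}.\qedhere
$$
\end{proof}

\begin{lemma}\label{cheb}
(a) If $m\ge2$ and $|z|\le1$, then $(1-z^2)|T_j^{(m)}(z)|\le\frac54T_j^{(m-1)}(1)$.

(b) If $\lambda=\cos\varphi$, $0<\varphi\le\pi/(2j)$ and $|y|\le\lambda$, then
$$\big|\{(y^2-\lambda^2)U_{j-1}(y)\}'\big|\le\max\{2\lambda U_{j-1}(\lambda),\,4j/\pi\}.$$
\end{lemma}

\begin{proof}
(a) Let $g=T_j^{(m)}$ and $r=j-m$. For $r\le1$ the claim is immediate from \eqref{ode}, so let $r\ge2$. We use Sonin's method. The function $F(\psi)=\sin^2\psi\,g(\cos\psi)$ solves
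$$
F''+2(m-2)\cot\psi\,F'+AF=0,\qquad A=j^2-(m-2)^2-\frac{4m-6}{\sin^2\psi}.
$$
Here $A$ increases on $(0,\pi/2]$ and is nonnegative at the first local maximum of $F$. From that point to $\pi/2$ the function $F^2+F'^2/A$ is nonincreasing. It therefore suffices to consider $z$ to the right of all zeros $y_1,\dots,y_r$ of $g$.

By symmetry $\sum_i(1-y_i^2)^{-1}=g'(1)/g(1)=r(r+2m)/(2m+1)$. With $v=1-z^2$, the inequality of the arithmetic and geometric means gives
$$
\frac{g(z)}{g(1)}=\prod_{i=1}^r\Big(1-\frac v{1-y_i^2}\Big)^{1/2}\le\Big(1-v\,\frac{r+2m}{2m+1}\Big)^{r/2}.
$$
We multiply by $v$, maximize over $v$ and use \eqref{ode}. This yields
$$
\frac{v\,g(z)}{T_j^{(m-1)}(1)}\le\frac{2m+1}{2m-1}\cdot\frac{2(r+1)}{r+2}\Big(\frac r{r+2}\Big)^{r/2}\le\frac53\cdot\frac34,
$$
because the factor depending on $r$ has logarithmic derivative $\frac1{r+1}-\operatorname{artanh}\frac1{r+1}<0$.

(b) Let $y=\cos\psi\ge0$. The derivative equals $(2-t)yU_{j-1}(y)+tjT_j(y)$, where $t=(\lambda^2-y^2)/(1-y^2)\in[0,1]$. If $j\psi\le\pi/2$, then $0\le jT_j(y)\le yU_{j-1}(y)\le\lambda U_{j-1}(\lambda)$. Otherwise $\cot\psi\le2j/\pi$, and the square of the derivative is at most $(2-t)^2\cot^2\psi+t^2j^2\le16j^2/\pi^2$.
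\end{proof}

The third lemma is a quadrature inequality of Bernstein--Szeg\H o type. It allows us to compare $\xi^*$ with an explicit measure without knowing its support.

\begin{lemma}\label{quad}
Assume \eqref{pell} and put $W=(x^2-1)R$. For $t_0>1$ and $g\in\Pn$,
$$
\sum_{i=0}^n\frac{g(x_i)^2}{(t_0^2-x_i^2)\,p(x_i)W'(x_i)}\ \ge\ \frac1\pi\int_{-1}^1\frac{g(x)^2\,dx}{(t_0^2-x^2)\sqrt{1-x^2}} .
$$
\end{lemma}

\begin{proof}
On $\mathbb C\setminus[-1,1]$ let $E=p+\sqrt{x^2-1}\,R$, where $\sqrt{x^2-1}\sim x$ at infinity. We have
$$
\frac p{\sqrt{x^2-1}\,R}=\sum_{i=0}^n\frac{p(x_i)}{W'(x_i)}\,\frac{\sqrt{x^2-1}}{x-x_i},\qquad \frac{p(x_i)}{W'(x_i)}>0 .
$$
For $x=(w+1/w)/2$ with $|w|<1$, the last fraction in the sum equals $(1-w^2)/(1-2x_iw+w^2)$, which has positive real part. Hence $E$ has no zeros, and it grows like $x^n$. The function $g^2/\{(t_0^2-x^2)WE\}$ is thus $O(x^{-3})$ at infinity, and its residues at $\pm t_0$ are nonpositive. Its integral around $[-1,1]$, divided by $2\pi i$, is therefore nonnegative. Near $[-1,1]$ we have
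$$
\frac1{WE}=\frac p{W\Delta}-\frac1{\sqrt{x^2-1}\,\Delta},\qquad\Delta=p^2+(1-x^2)R^2,
$$
and $0<\Delta\le1$ on $[-1,1]$. The first term contributes the sum in the lemma. The second contributes minus the integral in the lemma, with the additional factor $1/\Delta\ge1$ in the integrand.
\end{proof}

\begin{proof}[Proof of Theorem \ref{slope}]
The left side of \eqref{phi} exceeds the right side at $\varphi=0$. At $\varphi=\pi/(4n-4)$ it is smaller, because there $\mu Q(1)=(\kappa+\mu)/\sqrt2$ and $Q'(1)>0$. Let $\varphi$ be any root in between, write $U(x)=U_{n-2}(\lambda x)$ and define
$$
R=\frac{\kappa+\mu}2\,Q,\qquad p=xR-U,\qquad q=\frac{\kappa-\mu}2\,Q-xU .
$$
Since $\kappa^2+\mu^2=2$,
$$
p^2+q^2+(1-x^2)R^2=Q^2-2\kappa xQU+(1+x^2)U^2=T_{n-1}(\lambda x)^2+(1-\lambda^2x^2)U^2=1 .
$$
The sign of $Q$ alternates along the point $1$, the zeros of $U$ and the point $-1$. Thus $Q$ has zeros $x_1>\dots>x_{n-1}$ in $(-1,1)$, and $U(x_i)$ has the sign $(-1)^{i-1}$. At these zeros $(p,q)=-U(x_i)(1,x_i)$, so that $U(x_i)^2=1/(1+x_i^2)$. On the other hand,
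$$
(1-x_i)a_i=(1+x_i)b_i=\frac{2Q(1)}{(1-x_i^2)|Q'(x_i)|},
$$
and so $e_i$ is a positive multiple of $(1,x_i)$. This proves \eqref{pell} at the interior nodes.

At $x_0=1$ we have $a_0=\frac12+Q'(1)/Q(1)$ and $b_0=\frac12$. Moreover $p(1)-q(1)=\mu Q(1)>0$, and $p(1)+q(1)$ is the left side of \eqref{phi}. Hence \eqref{phi} says that $(p(1),q(1))=e_0$. The node $-1$ follows by symmetry, and Theorem \ref{elf} identifies the support of $\xi^*$. The root is unique because $p,q,R$ are unique and $xp-q=(x^2-\frac{\kappa-\mu}{\kappa+\mu})R$. Finally,
\begin{equation}\label{rho}
\rho_i=\frac{2Q(1)}{(1-x_i^2)^2\,Q'(x_i)U(x_i)},\qquad i=1,\dots,n-1,
\end{equation}
and \eqref{ode} gives $(1-\lambda^2x_i^2)(Q'U-QU')(x_i)=(n-1)\lambda+\kappa U(x_i)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By symmetry $d(\pm1,\xi^*)=h^2$. As $\Phi\ge\Psi$, it suffices to prove
\begin{equation}\label{goal}
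d(z,\xi^*)\le h^2,\qquad|z|\le1 .
\end{equation}
This is trivial for $k=n$. For $k=1$ we use the explicit design. For $k\ge2$ we use the location of zeros when $z$ is near $\pm1$, and Lemma \ref{quad} for all other $z$.

\medskip\noindent{\it Step 1: the slope.}
By \eqref{rho} and the partial fraction expansion of $U/Q$,
$$
\sum_{i=1}^{n-1}\frac{L_i(x)L_i(y)}{\rho_i}=\frac{(1-x^2)(1-y^2)}{2Q(1)}\cdot\frac{Q(x)U(y)-Q(y)U(x)}{x-y}.
$$
Since $Q=U_{n-1}(\lambda x)+(\kappa-\lambda)xU$, the Christoffel--Darboux formula shows that the last fraction is $2\lambda\sum_{j=1}^{n-1}U_{j-1}(\lambda x)U_{j-1}(\lambda y)+(\kappa-\lambda)U(x)U(y)$. Also $L_0,L_n=\pm(1\pm x)Q/(2Q(1))$. Therefore $d(z,\xi^*)$ is a positive combination of the squares of
$$
Q'(z),\qquad\{zQ(z)\}',\qquad\{(z^2-1)U_{j-1}(\lambda z)\}'\quad(j=1,\dots,n-1).
$$
We show that each of these functions has its largest modulus at $z=1$.

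If $g$ is a nonnegative combination of $T_0,\dots,T_{n-1}$, then $g(\lambda)\ge g(1)/\sqrt2$, because $(n-1)\varphi<\pi/4$. In particular $2\lambda U_{j-1}(\lambda)\ge\sqrt2j>4j/\pi$, and Lemma \ref{cheb}(b) settles the functions of the third type. For the first two it suffices that $|g(y)|\le g(\lambda)$ for $|y|\le\lambda$ and $g\in\{T_j',T_j''\}$, $j\le n$. This is clear if $j\le2$ or $|y|\ge\cos(\pi/j)$. In the remaining case $1-y^2\ge\sin^2(\pi/j)\ge6/(j^2-1)$. Then $|T_j'(y)|\le\frac12T_j'(1)$, and Lemma \ref{cheb}(a) gives $|T_j''(y)|\le\frac58T_j''(1)$. Both constants are below $1/\sqrt2$, and \eqref{goal} follows for $k=1$.

\medskip\noindent{\it Step 2: $k\ge2$ and $n\le k+3$.}
Let $P_0,\dots,P_n$ be the orthonormal polynomials of $\xi^*$. They are even or odd and have their zeros in $(-1,1)$. Thus $P_j^{(k)}(z)$ is a multiple of $1$, $z$, $z^2-c$ or $z^3-cz$, where $0\le c\le(j-k)(j-k-1)/(2j-2)$. So $c\le\frac13$ in the quadratic case and $c\le\frac34$ in the cubic case, which implies $|P_j^{(k)}(z)|\le|P_j^{(k)}(1)|$. From now on $k\ge2$ and $n\ge k+4$.

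\medskip\noindent{\it Step 3: points near the boundary.}
Apply Lemma \ref{taylor} to $W=(x^2-1)R$ with $m=k$. Since $a_i=k!\,[W_{x_i}]_k/|W'(x_i)|$ and $b_i=a_{n-i}$, the vector $(a_i,b_i)$ is a positive multiple of
\begin{equation}\label{dir}
N_i=\big(1+x_i+s(-x_i),\ 1-x_i+s(x_i)\big).
\end{equation}
The segment from $N_i$ to $N_{i+1}$ has length at most $\sqrt2(x_i-x_{i+1})$ and distance at least $\sqrt2$ from the origin. Writing $x_i=\cos\psi_i$, we conclude that the angle between $e_i$ and $e_{i+1}$ is at most $x_i-x_{i+1}\le\psi_{i+1}-\psi_i$.

By \eqref{pell}, the curve $(p(\cos\psi),q(\cos\psi),\sin\psi\,R(\cos\psi))$ lies on the unit sphere and passes through $(-1)^i(e_i,0)$ at $\psi=\psi_i$. It is a trigonometric polynomial of degree $n$, so its speed is at most $n$ by Bernstein's inequality. Hence $n(\psi_{i+1}-\psi_i)\ge\pi-(\psi_{i+1}-\psi_i)$, and
$$
x_i\le\cos\frac{i\pi}{n+1},\qquad i=0,\dots,n.
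$$
By interlacing, the $i$th largest zero of each $P_j$ is then at most the $i$th largest zero of $Z=(x^2-1)T_{n+1}'$. We use V.\,A.~Markov's observation that the zeros of the derivative of a real-rooted polynomial are nondecreasing functions of its zeros; missing zeros of $P_j$ are placed at $-\infty$. By \eqref{ode},
$$Z^{(k)}=\{(n+1)^2+k-1\}T_{n+1}^{(k-1)}+xT_{n+1}^{(k)}.$$
So all zeros $y$ of $P_j^{(k)}$ lie in $[-\zeta,\zeta]$, where $\zeta$ is the largest zero of $T_{n+1}^{(k-1)}$. If $z^2\ge2\zeta^2-1$, then $|z^2-y^2|\le1-y^2$ for each of them. This gives $|P_j^{(k)}(z)|\le|P_j^{(k)}(1)|$ and hence \eqref{goal}. It remains to consider
\begin{equation}\label{inner}
1-z^2>2(1-\zeta^2).
\end{equation}

\noindent{\it Step 4: comparison with an explicit measure.}
We first show that
\begin{equation}\label{Wlow}
W^{(m+1)}(1)\ge n\tau_m/\sqrt2,\qquad 1\le m\le n-1 .
\end{equation}
By \eqref{pell} we have $(-1)^ip(x_i)\ge1/\sqrt2$, and Lagrange interpolation gives $[p]_j\ge[T_n]_j/\sqrt2$ for all $j$. The zeros $y$ of $p$ separate the nodes. Therefore $(x+1)R=c\,p+\sum_yc_yp_y$ with positive constants $c,c_y$. Put
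$$t=1+\frac{[T_n]_m}{[T_n]_{m+1}}=1+\frac{(m+1)(2m+1)}{n^2-m^2}.$$
Lemma \ref{taylor}, applied to $p$, gives $[p_y]_m\ge[T_n]_m/\{\sqrt2(t-y)\}$. Consequently
$$
[W]_{m+1}=[(x+1)R]_m\ge\frac{[T_n]_m}{\sqrt2}\cdot\frac{(t+1)R(t)}{p(t)} .
$$
Now $(t^2-1)R(t)^2\ge p(t)^2-1$ by \eqref{pell}. Also $\sqrt2p(t)\ge T_n(t)\ge n^2(t-1)\ge(m+1)(2m+1)$, so that $p(t)^2\ge2m+2$. Hence
$$
\frac{(t+1)^2R(t)^2}{p(t)^2}\ge\frac{t+1}{t-1}\cdot\frac{2m+1}{2m+2}=\frac{2n^2+3m+1}{2(m+1)^2}\ge\frac{n^2}{(m+1)^2},
$$
which proves \eqref{Wlow}.

Define $t_0=1+(k+1)\tau_{k-1}/\tau_k$ and $u=\sqrt{t_0^2-1}$. Lemma \ref{taylor} and \eqref{Wlow} give $W_{x_i}^{(k)}(1)\ge n\tau_{k-1}/\{\sqrt2(t_0-x_i)\}$. Thus
$$
\omega_i=\frac{a_i+b_i}{2h|p(x_i)|}\ge\frac{n\tau_{k-1}t_0}{\sqrt2\,h}\cdot\frac1{(t_0^2-x_i^2)\,p(x_i)W'(x_i)} .
$$
The orthonormal polynomials of degree $j+1\ge2$ for the measure on the right side of Lemma \ref{quad} are the Bernstein--Szeg\H o polynomials $\sqrt2\phi_j$, where
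$$
\phi_j=\frac u2(T_{j+1}+T_{j-1})+\frac{t_0}2(T_{j+1}-T_{j-1})
$$
[see \cite{Szego}, Section 2.6]. From Lemma \ref{quad}, \eqref{var} and $h\ge\tau_k$ we obtain
\begin{equation}\label{key}
\frac{d(z,\xi^*)}{h^2}\le\frac{2\sqrt2}{n\tau_{k-1}\tau_kt_0}\sum_{j=1}^{n-1}\phi_j^{(k)}(z)^2 .
\end{equation}
In the last two steps we show that the right side is below $1$ under \eqref{inner}. We use
\begin{equation}\label{phid}
\phi_j'=\frac u2(T_{j+1}'+T_{j-1}')+t_0\Big\{(j-1)T_j+\frac{T_{j+1}'}{j+1}\Big\}.
\end{equation}

\noindent{\it Step 5: $k=2$.}
Here $n\ge6$, $\zeta=\cos\frac\pi{n+1}$, $t_0=\frac{n^2+8}{n^2-1}$ and $u^2\le18t_0/(n^2-1)$. The factor in front of the sum in \eqref{key} is $6\sqrt2/\{n^5(n^2-1)t_0\}$. By \eqref{inner}, $\nu=(1-z^2)^{-1/2}$ satisfies $\nu^2\le(n+1)^2/18.4$. Lemma \ref{cheb}(a) and $|T_j'(z)|\le j\nu$ give
$$
|\phi_j''(z)|\le\tfrac54u\nu^2(j^2+1)+t_0\nu\,j(j-1)+\tfrac54t_0\nu^2(j+1).
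$$
The sums of $(j^2+1)^2$, $j^2(j-1)^2$ and $(j+1)^2$ over $1\le j\le n-1$ are at most $n^4(n-1)/5$, $(n-1)^5/5$ and $(n+\frac12)^3/3$, respectively. By Minkowski's inequality, the square root of the right side of \eqref{key} is at most
$$
\sqrt{0.141\frac{(n+1)^2}{n(n-1)}}+\sqrt{0.093\frac{(n^2+8)(n-1)^3}{n^5}}+\sqrt{0.0131\frac{(n^2+8)(n+1)^2(n+\frac12)^3}{n^5(n-1)^2}} .
$$
The first and third terms decrease in $n$ and are below $0.48$ and $0.2$ at $n=6$. The second is below $\sqrt{0.093}<0.31$. The total is less than $1$.

\medskip\noindent{\it Step 6: $k\ge3$.}
By \eqref{phid} and Lemma \ref{cheb}(a), $(1-z^2)|\phi_j^{(k)}(z)|\le\frac54\phi_j^{(k-1)}(1)$. Put
$$
X=\frac{\tau_{k-1}}{2\tau_k(1-\zeta^2)},\qquad K=\sum_{j=1}^{n-1}\frac{\phi_j^{(k-1)}(1)^2}{u\,t_0\,\tau_{k-1}^2},\qquad
\beta^2=\frac{t_0-1}{t_0+1}=\frac{(k+1)(2k-1)}{2n^2+5k-3},
$$
with $\beta>0$. Then \eqref{inner} and \eqref{key} yield
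\begin{equation}\label{last}
\frac{d(z,\xi^*)}{h^2}\le2\sqrt2\cdot\frac{25}{16}\cdot\frac{k+1}{n\beta}\,X^2K .
\end{equation}
Let $\alpha=(k-1)/n$. The formula for $\beta$, with $k\ge3$ and $n\ge k+4$, shows that
$$
\alpha\le\beta\le1.6\,\alpha,\qquad\frac{k+1}{n\beta}\le\sqrt{\tfrac85\cdot\tfrac87}<1.36 .
$$

To bound $X$ we use Laguerre's method [see \cite{Szego}, Section 6.2]. The polynomial $g=T_{n+1}^{(k-1)}$ has $l=n-k+1\ge5$ zeros $y$ other than $\zeta$. With $S_r=\sum_y(\zeta-y)^{-r}$ we have $g''/g'=2S_1$ and $g'''/g'=3(S_1^2-S_2)$ at $\zeta$. As $S_2\ge S_1^2/l$, it follows that $4g'g'''\le3(1-1/l)g''^2$ there. Substituting \eqref{ode} gives
$$
4l(l+2k)(1-\zeta^2)\ge(2k-1)\Big(2k+7+\frac{6k-3}l\Big)\zeta^2\ge(2k-1)(2k+7)\frac{l+1}l\,\zeta^2 .
$$
Since $\tau_{k-1}/\tau_k=(2k-1)/\{l(l+2k-2)\}$, we get
$$
X\le\frac{2k-1}{2l(l+2k-2)}+\frac2{2k+7}\cdot\frac{l(l+6)}{(l+1)(l+4)}\le\frac{2k-1}{10(2k+3)}+\frac{2.08}{2k+7}<0.22 .
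$$
(The last sum is below $0.216$ for $k=3$, and at most $0.1+1.68/(2k+7)$ for $k\ge4$.)

To bound $K$, put $G_j=T_j^{(k-1)}(1)/\tau_{k-1}$, $A_j=(G_{j+1}+G_{j-1})/2$ and $B_j=(G_{j+1}-G_{j-1})/2$. As $u/t_0=2\beta/(1+\beta^2)$,
$$
K=\frac{2\beta}{1+\beta^2}\sum_jA_j^2+2\sum_jA_jB_j+\Big(\frac1{2\beta}+\frac\beta2\Big)\sum_jB_j^2 .
$$
Telescoping gives $\sum_jA_jB_j\le\frac12$ and $\sum_jB_j\le1$. For $k-1\le j\le n$,
\begin{equation}\label{ratio}
\frac{G_{j-1}}{G_j}=\frac{j-1}j\cdot\frac{j-k+1}{j+k-2}\le\frac{1-\alpha}{1+\alpha}.
\end{equation}
Hence $B_j\ge2\alpha A_j/(1+\alpha^2)$, and the first term of $K$ is at most $\beta/(2\alpha)\le0.8$. The numbers $\tau_{k-1}B_j=(j-1)T_j^{(k-2)}(1)+U_j^{(k-2)}(1)$ are nondecreasing in $j$, and \eqref{ratio} gives $B_{n-1}\le\min\{2\alpha,\frac12\}$. So the third term is at most $\alpha/\beta+\frac14\le1.25$, and $K\le3.05$. The right side of \eqref{last} is therefore below $0.89$, which completes the proof.
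\end{proof}

For $2\le k\le n-2$ we do not have a general closed formula for the support of $\xi^*$. The minimax variance, however, is given very accurately by the following expression.

\begin{theorem}\label{value}
Let $n\ge3$, write $v_j=T_j^{(k)}(1)$ and define
$$
h_0=\frac{v_n-v_{n-2}}2+\Big\{\Big(\frac{v_n+v_{n-2}}2\Big)^2+v_{n-1}^2\Big\}^{1/2}.
$$
There is an absolute constant $C$ such that $h_0\le h\le(1+Ck^2/n^4)\,h_0$ for $1\le k\le n$. In particular, if $n\to\infty$ and $k/n\to\alpha\in[0,1]$, then
$$
\frac{h}{T_n^{(k)}(1)}\longrightarrow\frac{2\alpha+\sqrt{2+2\alpha^4}}{(1+\alpha)^2}.
$$
\end{theorem}

\begin{proof}
Following \cite{BLO}, put
$$
R=\cos\gamma\;T_{n-1}+xU_{n-2},\qquad p=xR-U_{n-2},\qquad q=\sin\gamma\;T_{n-1}.
$$
Then $p^2+q^2+(1-x^2)R^2=1$. The maximum of $D_+p+D_-q=(p+q)^{(k)}(1)$ over $\gamma$ is $h_0$, so $h_0\le h$.

For $\gamma\in[0,\pi/4]$ take the zeros of $W=(x^2-1)R$ as nodes. As in the proof of Theorem \ref{slope}, they are simple and lie in $[-1,1]$, and $(-1)^i(p(x_i),q(x_i))$ is the unit vector in the direction $(1,x_i\tan\gamma)$. Let $s$ be as in Lemma \ref{taylor} with $m=k$. By continuity we can choose $\gamma$ with $\tan\gamma=1/\{1+s(-1)\}$. By \eqref{dir}, the slope of $e_i$ is
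$\{2x_i+s(-x_i)-s(x_i)\}/\{2+s(x_i)+s(-x_i)\}$. Since $s$ is monotone, this differs from $x_i\tan\gamma$ by at most
$$
\frac32\cdot\frac{s(1)-s(-1)}{1+s(-1)}=\frac32\cdot\frac{2+s(-1)}{1+s(-1)}\,(r_k-r_{k-1})\le3(r_k-r_{k-1}),
$$
where $r_j=[R]_{j-1}/(2[R]_j+[R]_{j-1})$. Now $R$ is a convex combination of $U_{n-1}$ and $U_{n-3}$, and \eqref{ode} gives
$$\frac{j(2j+1)}{2n^2+j}\le r_j\le\frac{j(2j+1)}{2(n-2)^2+j}.$$
Thus $r_k-r_{k-1}=O(k/n^2)$, and this also bounds the angle between $e_i$ and $(-1)^i(p(x_i),q(x_i))$. For large $n$, \eqref{rep} gives
$$h_0\ge\{1-O(k^2/n^4)\}\sum_i\rho_i\ge\{1-O(k^2/n^4)\}\,h .$$
The finitely many remaining cases are absorbed in $C$. The limit follows because $v_{n-1}/v_n$ and $v_{n-2}/v_n$ tend to $\frac{1-\alpha}{1+\alpha}$ and its square.
\end{proof}

\begin{example}\label{ex}
Theorem \ref{slope} gives the following minimax designs for the slope.
\begin{center}
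\begin{tabular}{c|c|l|l|r}
$n$&$\sin\varphi$&support points&weight of each point&$h^2$\\\hline
2&0.1876&$\pm1,\ 0$&$0.264,\ 0.472$&17.9\\
3&0.0605&$\pm1,\ \pm0.4558$&$0.208,\ 0.292$&108.6\\
4&0.0259&$\pm1,\ \pm0.6763,\ 0$&$0.189,\ 0.250,\ 0.122$&379.0
\end{tabular}
\end{center}
The corresponding values of $h_0^2$ are $17.9$, $108.2$ and $378.4$, and $h^2\sim2n^4$ for large $n$.

Two standard designs become inefficient as the degree grows. The $G$-optimal design has $\omega_0=1/(n+1)$ and $a_0=n(n+1)/4$. Since $d(1,\xi)\ge a_0^2/\omega_0$, its efficiency $h^2/\Phi(\xi)$ is below $32/n$ by \eqref{crude}. The locally optimal design for $z=1$ has $\omega_n=1/(2n^2)$ and $b_n=(2n^2+1)/6$, so its efficiency is below $9/n^2$.
\end{example}

\section{The model with no intercept}\label{sec4}

We now consider the slope in the model $f(x)=(x,\dots,x^n)^\top$ on $[0,a]$, and define $d$ and $\Phi$ accordingly. Let $\varphi=\pi/(2n)$, $\lambda=\cos\varphi$ and $S_n(x)=T_n((1+\lambda)x/a-\lambda)$. By \cite{DMS}, the locally optimal designs $\xi_a$ and $\xi_0$ for $z=a$ and $z=0$ are supported at the $n$ extremal points of $S_n$. Their weights are proportional to $|L_i'(z)|$, where the $L_i$ are now the Lagrange basis polynomials without intercept. In this model our result is asymptotic only.

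\begin{theorem}\label{noint}
As $n\to\infty$,
$$
\min_\xi\Phi(\xi)\ \sim\ \Phi\Big(\frac{\pi^2\xi_a+4\xi_0}{\pi^2+4}\Big)\ \sim\ \Big(4+\frac{16}{\pi^2}\Big)\frac{n^4}{a^2}.
$$
\end{theorem}

\begin{proof}
The polynomials $g_1=(x/a)S_{n-1}$ and $g_2=(1-x/a)S_{n-1}$ belong to the model and satisfy $g_1^2+g_2^2\le1$. Thus every design has $\Phi(\xi)\ge g_1'(a)^2+g_2'(0)^2$, which gives the lower bound.

For the upper bound we pass to the variable $y=(1+\lambda)x/a-\lambda\in[-\lambda,1]$. The nodes become $y_i=\cos(i\pi/n)$, $0\le i\le n-1$. The numbers $a_i=|L_i'(1)|$ and $b_i=|L_i'(-\lambda)|$ have sums $n^2$ and $n/\sin\varphi$. Put $H^2=n^4+n^2/\sin^2\varphi$ and let $\xi$ have the weights $\omega_i=(n^2a_i+nb_i/\sin\varphi)/H^2$. These agree with the weights of the stated mixture up to a uniform factor $1+o(1)$. It therefore suffices to show that $d(y,\xi)\le\{1+o(1)\}H^2$ uniformly in $y$.

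Let $w(y)=(y+\lambda)(1-y)$. We have $L_0=(y+\lambda)U_{n-1}/\{(1+\lambda)n\}$, so $|L_0'|\le a_0\sim n^2/3$. For $i\ge1$, since $n\sin\varphi\ge1$,
$$
H^2\omega_i=\frac{(1+\lambda)n\,\{n^2(y_i+\lambda)+(1-y_i)/\sin^2\varphi\}}{w(y_i)^2|U_{n-1}'(y_i)|}\ge\frac{(1+\lambda)^2n}{\sin^2\varphi\;w(y_i)^2|U_{n-1}'(y_i)|}.
$$
As in Step 1 above, the Christoffel--Darboux formula gives
\begin{equation}\label{nob}
\frac{d(y,\xi)}{H^2}\le\frac{L_0'(y)^2}{n^2a_0}+\frac{2\sin^2\varphi}{(1+\lambda)^2n}\sum_{j=1}^{n-1}(wU_{j-1})'(y)^2 .
\end{equation}
We distinguish three ranges, using $(1-y^2)|U_{j-1}'|\le2j$ and $1-\lambda=O(n^{-2})$.

For $y\le0$ we have $L_0'=O(1)$. Write $w=\lambda^2-y^2+(1-\lambda)(y+\lambda)$. Lemma \ref{cheb}(b) and $U_{j-1}(\lambda)\ge2j/\pi$ give $|(wU_{j-1})'|\le2U_{j-1}(\lambda)+O(1/n)$. Since $\sum_j\sin^2j\varphi=(n-1)/2$, the right side of \eqref{nob} is at most $1+o(1)$.

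For $0\le y\le1-1/a_0$ write $w=1-y^2-(1-\lambda)(1-y)$. Then
$$|(wU_{j-1})'|=|jT_j+yU_{j-1}|+O(1/n)\le(j^2+a_0/2)^{1/2}+O(1/n).$$
The right side of \eqref{nob} is at most $\frac13+\frac{\pi^2}{16}+o(1)$, which is below $1$ for large $n$.

Finally, $L_i''(1)/L_i'(1)\le2a_0$, so all zeros of $L_i'$ are at most $1-1/(2a_0)$. For $y\ge1-1/a_0$ this implies $|L_i'(y)|\le a_i$, and thus $d(y,\xi)\le\sum_ia_i^2/\omega_i\le H^2$.
\end{proof}

\begin{thebibliography}{}
\setlength{\itemsep}{1pt}

\bibitem[Bos et~al.(2021)]{BLO}
Bos, L., Levenberg, N. and Ortega-Cerd\`a, J. (2021). Optimal polynomial prediction measures and extremal polynomial growth. {\it Constructive Approximation}, 54. arXiv:1912.12462.

\bibitem[Dette et~al.(2010)]{DMP}
Dette, H., Melas, V.~B. and Pepelyshev, A. (2010). Optimal designs for estimating the slope of a regression. {\it Statistics}, 44, 617--628.

\bibitem[Dette et~al.(2020)]{DMS}
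Dette, H., Melas, V.~B. and Shpilev, P. (2020). A note on optimal designs for estimating the slope of a polynomial regression. arXiv:2009.08853.

\bibitem[Guest(1958)]{Guest}
Guest, P.~G. (1958). The spacing of observations in polynomial regression. {\it Annals of Mathematical Statistics}, 29, 294--299.

\bibitem[Mukerjee and Huda(1985)]{MH}
Mukerjee, R. and Huda, S. (1985). Minimax second- and third-order designs to estimate the slope of a response surface. {\it Biometrika}, 72, 173--178.

\bibitem[Murty and Studden(1972)]{MS}
Murty, V.~N. and Studden, W.~J. (1972). Optimal designs for estimating the slope of a polynomial regression. {\it Journal of the American Statistical Association}, 67, 869--873.

\bibitem[Shadrin(2004)]{Shadrin}
Shadrin, A. (2004). Twelve proofs of the Markov inequality. In {\it Approximation Theory: A Volume Dedicated to Borislav Bojanov}, 233--298. Marin Drinov Academic Publishing House, Sofia.

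\bibitem[Studden(1971)]{Studden}
Studden, W.~J. (1971). Elfving's theorem and optimal designs for quadratic loss. {\it Annals of Mathematical Statistics}, 42, 1613--1621.

\bibitem[Szeg\H{o}(1975)]{Szego}
Szeg\H{o}, G. (1975). {\it Orthogonal Polynomials}, 4th edition. American Mathematical Society, Providence.

\end{thebibliography}

\end{document}
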